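# Sublevel-Set Entropy and the Communication Cost of Strongly Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A nonsmooth regularizer gives structure to the solution of a learning problem, and this structure can lighten the exchanges between machines. We determine by how much, objective by objective, when $M$ workers hold smooth strongly convex losses on $\mathbb R^n$ and all know an arbitrary convex regularizer. The governing quantity is the logarithm $H(\varepsilon)$ of the number of $\varepsilon$-balls needed to cover the $\varepsilon$-minimizers. i) If the losses have Lipschitz Hessians, a deterministic protocol reaches accuracy $\varepsilon$ with $H(\varepsilon)+O(\sqrt{\log(1/\varepsilon)})$ bits per worker, the other parameters being fixed. ii) On most linear re-splittings of any given normalized objective, a protocol that never errs needs $(1-1/M)H(\varepsilon)-O(n\log M)$ bits per worker on average. Without second-order smoothness, we give an accelerated method whose cost is bounded in terms of $H(\varepsilon)$ with absolute constants, and a variant that adapts its subspace at every round. We assume neither separability nor nondegeneracy. We count communication only, not computation.**

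## I. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\qquad f=\frac1M\sum_{i=1}^Mf_i,\tag{1}$$

where $M\ge2$ workers each hold one loss $f_i$. They exchange self-delimiting binary messages with a master, which has no data and must output a point of

$$K_\varepsilon=\{x:F(x)\le F^\star+\varepsilon\}.$$

We write $x^\star$ for the minimizer, $F^\star=F(x^\star)$, and $B$ for the unit ball of the Euclidean norm $|\cdot|$. Logarithms are in base 2. Unless stated otherwise, $O(\cdot)$ hides absolute constants.

**Assumption 1.** The function $g$ is proper, convex, lower semicontinuous, and known to all machines. Each $f_i$ is $1$-strongly convex and $\kappa$-smooth. Moreover $|x^\star|\le1$, $|\nabla f_i(0)|\le\kappa$, and $0<\varepsilon\le1/4$.

Smooth strongly convex losses reduce to this case by rescaling, given bounds on $|x^\star|$ and $|\nabla f_i(0)|$.

In the worst case, each worker must exchange on the order of $n\log(1/\varepsilon)$ bits (see [15], [2]). General-purpose compressed methods pay the full dimension (see e.g. [2], [5]), and the savings in [7] come from the structure of the data. Grishchenko, Iutzeler and Malick [8], [9] proposed to exploit the structure of the *solution*, by communicating along subspaces identified by the proximal operator. Their guarantees require waiting between adaptations when $g$ is nonseparable. For coordinate sparsity, an asymptotic gain is proved in [10] under a nondegeneracy condition. These works leave open how much communication nonsmoothness can save on a given problem.

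In this work, we answer this question in terms of

$$H(\varepsilon)=\log\frac{\operatorname{vol}(K_\varepsilon+\varepsilon B)}{\operatorname{vol}(\varepsilon B)}.\tag{2}$$

By the usual packing argument, $H(\varepsilon)$ is within $n$ of the logarithm of the covering number of $K_\varepsilon$ by balls of radius $\varepsilon$. It is about $\frac n2\log(1/\varepsilon)$ for smooth problems, and about $\frac s2\log(1/\varepsilon)$ for a nondegenerate lasso with $s$ nonzeros. Our results are the following.

- One accelerated method achieves a cost controlled by $H(\varepsilon)$, for every $g$, dimension and accuracy (Theorem 1). A variant sends only projections, onto subspaces that may change at every round (Theorem 2).
- For every objective satisfying a slightly stronger normalization, protocols that never err must upload $(M-1)(H(\varepsilon)-O(n\log M))$ bits in total, on most of its splittings (Theorem 3).
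- With Lipschitz Hessians, $M\,H(\varepsilon)+o(\log(1/\varepsilon))$ uploaded bits suffice (Theorem 4). The leading term is thus determined up to the factor $M/(M-1)$.

To our knowledge, these are the first matching communication bounds that hold objective by objective. Entropies of near-optimal sets play a similar role for certified Lipschitz optimization in [3]. We borrow the accelerated scheme of [14], the rectangle argument of communication complexity (see e.g. [2], [15]), two-stage quantization from [2], quantized Hessians from [1], and ellipsoidal state estimation from [13]. Charging code lengths to a decreasing volume is the classical idea behind mixture codes.

## II. Algorithm

The method sends a gradient only as precisely as the sublevel sets require. For a proper, lower semicontinuous, $1$-strongly convex function $\Phi$ and $\eta>0$, define

$$K_\eta(\Phi)=\{\Phi\le\min\Phi+\eta\},\qquad \|w\|_{\Phi,\eta}=\frac1\eta\max_{x,x'\in K_\eta(\Phi)}\langle w,x-x'\rangle .$$

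The *tolerance body* is the symmetric convex body

$$W_\eta(\Phi)=\{w\in B:\|w\|_{\Phi,\eta}\le1\}.$$

It is wide in the directions where the sublevel set is thin.

Set $h_i=f_i-\frac12|\cdot|^2$, $h=\frac1M\sum_ih_i$, and $\psi=g+\frac12|\cdot|^2$. Let $\tau\in(0,1)$ solve $\kappa\tau^2+\tau=1$, so that $\tau\ge1/(2\sqrt\kappa)$. The other parameters are

$$\eta_k=\kappa(1-\tau/2)^k,\quad \rho_k=3\kappa\sqrt{\eta_k},\quad \xi_k=2^{11}\rho_k^2,\quad\gamma=2^{-21}\kappa^{-2},\quad\theta=2^{-8}\kappa^{-1}.$$

Let $N$ be the least integer with $4\kappa^{3/2}\eta_N\le\varepsilon$. Then $N\ge\log(4/\varepsilon)\ge4$ and $N=O(\sqrt\kappa\log(\kappa/\varepsilon))$.

---

**Algorithm 1** Distributed Level-Adaptive Proximal Gradient - `DLAPG`

1. [All] $x^0=z^0=p^{-1}=0$
2. **for** $k=0,\dots,N-1$ **do**
3. &emsp;[All] $u^k=(1-\tau)x^k+\tau z^k$ and $V_k=\gamma\,W_{\xi_k}(\psi+\langle p^{k-1},\cdot\rangle)$
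4. &emsp;[W$_i$] Send an encoding of $\nabla h_i(u^k)$ to the master
5. &emsp;[M] Broadcast an encoding of a vector $p^k$ satisfying (3)
6. &emsp;[All] $z^{k+1}=\mathbf{prox}_{\tau g}((1-\tau)z^k-\tau p^k)$ and $x^{k+1}=(1-\tau)x^k+\tau z^{k+1}$
7. **end for**; output $z^N$

---

The tags [M], [W$_i$] and [All] refer to the master, to worker $i$, and to every machine. The encodings are built in Section III. They must ensure that

$$e^k:=p^k-\nabla h(u^k)\in V_k+\theta\rho_kB.\tag{3}$$

**Theorem 1** (`DLAPG` communication cost)**.** *Let Assumption 1 hold and set $\ell=\log(\kappa\log(1/\varepsilon))$. There are deterministic encodings for which $z^N\in K_\varepsilon$ and the number of bits sent by each worker, or broadcast by the master, is*

$$O\Big(\sqrt\kappa\,\log(2\kappa)\,\big(H(\varepsilon)+n\ell\big)+N\log(2n)\Big).$$

The method does not need to know $H(\varepsilon)$. We begin its analysis with two lemmas. The first shows that tolerance bodies can be computed from inexact information and that their volume is given by $H$.

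**Lemma 1** (Tolerance bodies)**.** *Let $\bar x$ minimize $\Phi$, and let $\bar\Phi=\Phi-\min\Phi$.*

*(a) For $\eta\le\eta'$, we have $\|w\|_{\Phi,\eta'}\le\|w\|_{\Phi,\eta}\le\frac{\eta'}\eta\|w\|_{\Phi,\eta'}$. Also $\|w\|_{\Phi,\eta}\le3|w|/\sqrt\eta$.*

*(b) For $x\in\operatorname{dom}\Phi$, we have $|\langle w,x-\bar x\rangle|\le\|w\|_{\Phi,\eta}\max(\eta,\bar\Phi(x))$.*

*(c) If $\|v\|_{\Phi,\eta}\le\frac14$, then $\Phi'=\Phi+\langle v,\cdot\rangle$ has its minimizer in $K_{\eta/3}(\Phi)$, and*

$$\tfrac13\|\cdot\|_{\Phi,\eta}\le\|\cdot\|_{\Phi',\eta}\le2\|\cdot\|_{\Phi,\eta}.$$

*(d) If in addition $F-F^\star\le\kappa\bar\Phi$ and $\kappa\eta\ge\varepsilon$, then $W_\varepsilon(F)\subset2\kappa\,W_\eta(\Phi')$.*

*(e) $\log\big(\operatorname{vol}B/\operatorname{vol}W_\varepsilon(F)\big)=H(\varepsilon)\pm O(n)$.*

*Proof.* (a) Convexity gives $K_\eta(\Phi)\subset K_{\eta'}(\Phi)\subset\bar x+\frac{\eta'}\eta(K_\eta(\Phi)-\bar x)$. Strong convexity gives $K_\eta(\Phi)\subset\bar x+\sqrt{2\eta}B$.

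(b) Apply (a) with $\eta'=\max(\eta,\bar\Phi(x))$.

(c) Add a constant to $\Phi'$ so that $\Phi'(\bar x)=0$. By (b),

$$\tfrac34\bar\Phi-\tfrac\eta4\le\Phi'\le\tfrac54\bar\Phi+\tfrac\eta4 .$$

Hence $-\eta/4\le\min\Phi'\le0$, and the minimizer of $\Phi'$ satisfies $\bar\Phi\le\eta/3$. The same inequalities give $K_{2\eta/5}(\Phi)\subset K_\eta(\Phi')\subset K_{5\eta/3}(\Phi)$. We conclude with (a).

(d) Since $K_\eta(\Phi)\subset K_{\kappa\eta}(F)$, we have $\|\cdot\|_{\Phi,\eta}\le\kappa\|\cdot\|_{F,\kappa\eta}\le\kappa\|\cdot\|_{F,\varepsilon}$. Now use (c).

(e) Let $\Delta=(K_\varepsilon-K_\varepsilon)/\varepsilon$ and $X=K_\varepsilon/\varepsilon+B$. The body $W_\varepsilon(F)$ is the polar of $Y=\operatorname{conv}(\Delta\cup B)$. The set $2Y\supset\Delta+B$ contains a translate of $X$, and $Y\subset X-X$. The Rogers–Shephard inequality $\operatorname{vol}(X-X)\le4^n\operatorname{vol}X$ [12] thus gives $\operatorname{vol}Y=2^{\pm O(n)}\operatorname{vol}X$.

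Finally, the Blaschke–Santaló and Bourgain–Milman inequalities [4] state that every symmetric convex body $Y$ satisfies $c^n\le\operatorname{vol}Y\operatorname{vol}Y^\circ/(\operatorname{vol}B)^2\le1$, with $c>0$ absolute. ∎

Let $y_i^\star=\nabla h_i(x^\star)$ and $y^\star=\nabla h(x^\star)$, which have norm at most $2\kappa$. Define

$$G(x)=\psi(x)-\psi(x^\star)+\langle y^\star,x-x^\star\rangle,\qquad D(x)=h(x)-h(x^\star)-\langle y^\star,x-x^\star\rangle .$$

Then $F-F^\star=G+D$, $G\ge\frac12|\cdot-x^\star|^2$, and $0\le D\le\frac{\kappa-1}2|\cdot-x^\star|^2$. Therefore

$$G\le F-F^\star\le\kappa G.\tag{4}$$

We also set $T=\frac\gamma{2\kappa}W_\varepsilon(F)$. No machine knows this body; it serves only in the analysis.

**Lemma 2** (Convergence under tolerated errors)**.** *If (3) holds at all rounds before round $k<N$, then*

$$|\nabla h_i(u^k)-y_i^\star|\le\rho_k\ \text{ for all }i,\qquad T\subset V_k.\tag{5}$$

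*If (3) holds at all $N$ rounds, then $z^N\in K_\varepsilon$.*

*Proof.* Let $\mathcal L_k=D(x^k)+\frac12|z^k-x^\star|^2$. We prove by induction that

$$\mathcal L_k\le\eta_k,\qquad|x^k-x^\star|\le3\sqrt{\eta_k},\qquad\|p^{k-1}-y^\star\|_{G,\xi_k}\le\tfrac14.\tag{6}$$

This holds for $k=0$, because $\mathcal L_0\le\kappa/2$ and $|y^\star|\le\rho_0$.

Assume (6) at round $k$. Then $|u^k-x^\star|\le3\sqrt{\eta_k}$, which gives the first part of (5). Since $\xi_k\ge\varepsilon$, Lemma 1(d) with $\Phi=G$ gives the second part. If (3) holds at round $k$, then Lemma 1(a,c) and $\xi_k/\eta_k\le2^{15}\kappa^2$ yield

$$\|e^k\|_{G,\eta_k}\le2^{15}\kappa^2\cdot3\gamma+9\kappa\theta\le\tfrac18 .$$

Drop the index $k$, and put $\beta=(1-\tau)/\tau=\kappa\tau$ and $l(\cdot)=h(u)+\langle\nabla h(u),\cdot-u\rangle$. Smoothness and convexity of $h$ give

$$h(x^+)\le(1-\tau)h(x)+\tau\Big[l(z^+)+\frac\beta2|z^+-z|^2\Big].$$

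The point $z^+$ minimizes the $\frac1\tau$-strongly convex function $\langle p,\cdot\rangle+\psi+\frac\beta2|\cdot-z|^2$. Comparing its values at $z^+$ and $x^\star$, and using $l(x^\star)\le h(x^\star)$, we bound the bracket by

$$h(x^\star)+\psi(x^\star)-\psi(z^+)+\langle e,x^\star-z^+\rangle+\frac\beta2|z-x^\star|^2-\frac1{2\tau}|z^+-x^\star|^2.$$

Subtracting the linearization of $h$ at $x^\star$ gives

$$\mathcal L_{k+1}+\tau G(z^{k+1})\le(1-\tau)\mathcal L_k+\tau\langle e^k,x^\star-z^{k+1}\rangle .$$

By Lemma 1(b), the inner product is at most $\frac18(\eta_k+G(z^{k+1}))$. Hence

$$\mathcal L_{k+1}+\tfrac\tau2G(z^{k+1})\le\eta_{k+1}.\tag{7}$$

This proves the first inequality of (6) at round $k+1$. The second follows from $|z^{k+1}-x^\star|\le\frac32\sqrt{\eta_{k+1}}$ and $1-\tau\le(1-\tau/2)^{3/2}$. For the third, we use $\rho_k\le\sqrt2\rho_{k+1}$:

$$\|p^k-y^\star\|_{G,\xi_{k+1}}\le\|e^k\|_{G,\eta_k}+3\rho_k/\sqrt{\xi_{k+1}}\le\tfrac14 .$$

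Finally, (4) and (7) give $F(z^N)-F^\star\le2\kappa\eta_N/\tau\le\varepsilon$. ∎

## III. Identification

The bodies $V_k$ reveal the geometry of the solution progressively. Encoding each gradient separately may cost order $n$ bits per round, even when this geometry has stopped changing. Instead, we maintain a region known to contain the limit $y_i^\star$, and we charge the messages to the decrease of its volume.

**Lemma 3** (Tracking)**.** *Fix $R>0$, $\delta\in(0,\frac12]$ and $\vartheta\in(0,1]$. At each round $k<N$, a sender holds $a^k\in\mathbb R^n$. Both the sender and a receiver know a symmetric convex body $V_k\subset B$ and a radius $r_k\ge0$, which may depend on the past. There is a deterministic code with the following property.*

*Let $a^\star\in RB$ and let $S$ be a symmetric convex body, both unknown to the parties. As long as*

$$S\subset\delta V_k\qquad\text{and}\qquad a^k-a^\star\in\delta V_k+r_kB,\tag{8}$$

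*the receiver decodes a vector $b^k$ with $b^k-a^k\in V_k+\vartheta r_kB$. If (8) holds at all rounds, the total number of bits is at most*

$$\log\frac{\operatorname{vol}((R+1)B)}{\operatorname{vol}S}+2\sum_{k<N}\log m_k+O\big(N(n\delta+\log2n)\big),\qquad m_k=\frac{\operatorname{vol}(S+5r_kB)}{\operatorname{vol}(S+\vartheta r_kB)}.$$

*Proof.* We use two covering facts.

- A compact set $X$ can be covered by at most $\operatorname{vol}(2X+Y)/\operatorname{vol}Y$ translates of a symmetric convex body $Y$. This follows from a maximal packing by translates of $Y/2$.
- By Rogers' theorem [11], for every symmetric convex body $U$ there is a periodic set $Z$ with $Z+U=\mathbb R^n$ and $O(n^2)/\operatorname{vol}U$ points per unit volume. (For $n\le2$, a maximal periodic packing suffices.)

The parties maintain a convex set $\mathcal A_k\supset a^\star+S$, starting from $\mathcal A_0=(R+1)B$. At round $k$, put

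$$U=\tfrac12V_k+r_kB,\qquad U'=(\tfrac12+2\delta)V_k+2r_kB,\qquad\omega(z)=\operatorname{vol}(\mathcal A_k\cap(z+U')).$$

We have $\int\omega=\operatorname{vol}\mathcal A_k\operatorname{vol}U'$. Averaging over the translates of Rogers' set, the parties can agree on a set $Z$ such that $Z+U=\mathbb R^n$ and

$$\Omega:=\sum_{z\in Z}\omega(z)\le O(n^2)\operatorname{vol}\mathcal A_k\,\frac{\operatorname{vol}U'}{\operatorname{vol}U}.$$

By Kraft's inequality, the points $z\in Z$ with $\omega(z)>0$ have a prefix code with lengths $\lceil\log(\Omega/\omega(z))\rceil$.

*First message.* The sender picks $z\in Z$ with $a^k\in z+U$. By (8), $a^\star+S\subset z+U'$, so $\omega(z)>0$. It sends $z$, and both parties set $\mathcal A_{k+1}=\mathcal A_k\cap(z+U')$. This costs

$$\log\frac{\operatorname{vol}\mathcal A_k}{\operatorname{vol}\mathcal A_{k+1}}+\log\frac{\operatorname{vol}U'}{\operatorname{vol}U}+O(\log2n)$$

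bits. The first terms telescope, and $\operatorname{vol}\mathcal A_N\ge\operatorname{vol}S$.

To bound the second term, cover $2r_kB$ by at most $m_k$ translates of $S+r_kB$. Then $U'$ is covered by as many translates of $(\frac12+3\delta)V_k+r_kB\subset(1+6\delta)U$. Thus $\operatorname{vol}U'/\operatorname{vol}U\le(1+6\delta)^nm_k$.

*Second message.* The parties agree on a smallest covering of $r_kB$ by translates of $\frac12V_k+\vartheta r_kB$. This body contains $S+\vartheta r_kB$, so the covering has at most $m_k$ elements. The sender writes $a^k-z=v+b$ with $v\in\frac12V_k$ and $b\in r_kB$. It sends the index of a center $q$ whose translate contains $b$. The receiver sets $b^k=z+q$. ∎

The terms $\log m_k$ also telescope. Let $\nu$ be nondecreasing on $[0,\infty)$, and let $0<\alpha<\alpha'$. Then

$$\sum_{k<N}\big[\nu(\alpha'\rho_k)-\nu(\alpha\rho_k)\big]\le O\big(\sqrt\kappa\log(2\alpha'/\alpha)\big)\,\big[\nu(\alpha'\rho_0)-\nu(0)\big].\tag{9}$$

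Indeed, $\rho_{k+1}\le e^{-\tau/4}\rho_k$, so $\alpha'\rho_{k+m}\le\alpha\rho_k$ for $m=\lceil\frac4\tau\ln\frac{\alpha'}\alpha\rceil$. Each residue class of $k$ modulo $m$ therefore contributes at most $\nu(\alpha'\rho_0)-\nu(0)$.

*Proof of Theorem 1.* We use Lemma 3 on each link, with $\delta=1/N$, $\vartheta=\theta/3$, $R=2\kappa$ and $S=\delta^2T/2$.

Worker $i$ encodes $\nabla h_i(u^k)$ with the body $\delta V_k/2$ and the radius $\rho_k$. By (5), condition (8) holds with $a^\star=y_i^\star$. The average $\bar b^k$ of the decoded vectors satisfies

$$\bar b^k-\nabla h(u^k)\in\tfrac\delta2V_k+\tfrac\theta3\rho_kB,\qquad\text{hence}\qquad\bar b^k-y^\star\in\tfrac\delta2V_k+2\rho_kB.$$

The master encodes $\bar b^k$ with the body $V_k/2$ and the radius $2\rho_k$. Condition (8) now holds with $a^\star=y^\star$. Let $p^k$ be the decoded vector. Adding the two errors gives (3). By induction, (3) and (5) hold at every round, and $z^N\in K_\varepsilon$.

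To count the bits, let $\nu(r)=\log\operatorname{vol}(S+rB)$. On every link, $\log m_k\le\nu(10\rho_k)-\nu(\theta\rho_k/3)$. Lemma 1(e) gives

$$\nu(10\rho_0)-\nu(0)\le\log\frac{\operatorname{vol}((1+10\rho_0)B)}{\operatorname{vol}S}\le H(\varepsilon)+O(n\log(\kappa N))=H(\varepsilon)+O(n\ell).$$

The first term in the bound of Lemma 3 obeys the same estimate. We conclude with (9). ∎

The coverings above are not meant to be practical. Replacing the bodies by ellipsoids costs additional logarithms and gives a subspace method, in the spirit of [8].

**Theorem 2** (Adaptation at every round)**.** *Let Assumption 1 hold and set $\ell'=\ell+\log n$. Algorithm 1 can be implemented deterministically so that $z^N\in K_\varepsilon$ and, at round $k$, each worker sends only the rounded coordinates of a projection onto a common subspace $\mathfrak S^k$. These subspaces satisfy*

$$\sum_{k<N}\dim\mathfrak S^k=O\big(\sqrt\kappa\,(H(\varepsilon)+n\ell')\big).$$

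*Each worker sends $O(\sqrt\kappa\,\ell'(H(\varepsilon)+n\ell'))$ bits. The master only broadcasts the sums of the integers it receives.*

*Proof.* Write $\mathcal E(\Sigma)=\Sigma^{1/2}B$, and set $\delta=1/N$ and $\Lambda=4n\kappa N$. Worker $i$ keeps a center $c_i$, and all machines know a matrix $\Sigma$. The invariant is that the latest gradient of $h_i$ lies in $c_i+\mathcal E(\Sigma)$. Initially $c_i=0$ and $\Sigma=\rho_0^2I$, with $u^{-1}=u^0$. Round $k$ has three steps.

1. Choose $P\succ0$ with $\mathcal E(P)\subset V_k+\theta\rho_kB\subset2n\,\mathcal E(P)$. This is possible by John's theorem.
2. Set $\Sigma^-=(1+\delta)\Sigma+18\rho_k^2\delta^{-1}I$. Choose coordinates in which $P=I$ and $\Sigma^-=\operatorname{diag}(\sigma_j)$. Let $\mathfrak S^k$ be spanned by the axes in $J=\{j:\sigma_j>\frac12\}$.
3. Worker $i$ rounds the coordinates $j\in J$ of $\nabla h_i(u^k)-c_i$ to multiples of $\sqrt{\delta/(n\Lambda)}$. It sends them and adds them to $c_i$. The master broadcasts their sums, so all machines know $p^k=\frac1M\sum_ic_i$. Set $\Sigma=(1+\delta)\operatorname{diag}(\sigma'_j)$, where $\sigma_j'=1/\Lambda$ on $J$ and $\sigma_j'=\sigma_j$ elsewhere.

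*Correctness.* By (5), consecutive gradients differ by at most $3\rho_k$. Also $\mathcal E(X)+\mathcal E(Y)\subset\mathcal E((1+\delta)X+(1+1/\delta)Y)$. Hence $\nabla h_i(u^k)-c_i\in\mathcal E(\Sigma^-)$ before Step 3. After Step 3, this residual $e$ satisfies $\sum_je_j^2/\sigma_j'\le1+\delta$, which restores the invariant. Since $\Sigma\preceq P$, condition (3) holds.

*Cost.* By John's theorem, there is $\Sigma_T$ with $\mathcal E(\Sigma_T)\subset T\subset\sqrt n\,\mathcal E(\Sigma_T)$. Lemma 1(e) gives $-\log\det\Sigma_T=O(H(\varepsilon)+n\ell')$. Set

$$R_k=\frac{\Sigma_T+\theta^2\rho_k^2I}{4n^2\Lambda}.$$

Step 1 and $T\subset V_k$ imply $R_k\preceq P/\Lambda$.

We follow the potential $\log\det(\Sigma+R_k)$. For $X\succeq Y\succeq0$, the ratio $\det(X+R)/\det(Y+R)$ is nonincreasing in $R\succ0$, as one sees by differentiating its logarithm. The potential therefore changes as follows.

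- Passing from $R_{k-1}$ to $R_k$ does not increase it.
- Step 2 increases it by at most $n\log(1+\delta)+\nu(\alpha'\rho_k)-\nu(\theta\rho_k)$, where $\nu(r)=\log\det(\Sigma_T+r^2I)$ and $\alpha'^2=\theta^2+72n^2\Lambda/\delta$.
- Step 3 decreases it by at least $\sum_{j\in J}\log(\Lambda\sigma_j/2)-n\log(1+\delta)$.

The potential starts below $O(n\ell')$ and stays above $\log\det(\Sigma_T/(4n^2\Lambda))$. With (9), we obtain

$$\sum_{k<N}\sum_{j\in J}\log(\Lambda\sigma_j/2)=O\big(\sqrt\kappa\,\ell'(H(\varepsilon)+n\ell')\big).$$

Each summand is at least $\log(n\kappa N)\ge\ell'$, which bounds the sum of the dimensions. The integer sent for coordinate $j$ has magnitude at most $1+\sqrt{\sigma_jn\Lambda/\delta}$. It thus takes $O(\log(\Lambda\sigma_j/2))$ bits. ∎

## IV. Optimality

We now fix the objective and vary only its distribution among the workers. For $a=(a_1,\dots,a_M)$ with $\sum_ia_i=0$, the losses $f_i+\langle a_i,\cdot\rangle$ define the same $F$ and have the same curvature as the $f_i$. We call them a *splitting* of $F$.

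**Theorem 3** (Lower bound for every objective)**.** *Let Assumption 1 hold, with moreover $|x^\star|\le\frac12$ and $|\nabla f_i(0)|\le\kappa-\frac12$. Consider any deterministic protocol that outputs an $\varepsilon$-minimizer on every linear perturbation of $(f_i)$ satisfying Assumption 1. Draw $a_1,\dots,a_{M-1}$ independently and uniformly in $\frac1{2M}B$, and set $a_M=-\sum_{i<M}a_i$.*

*For every $t>0$, with probability at least $1-2^{-t}$, the workers send in total at least*

$$(M-1)\big(H(\varepsilon)-O(n\log M)\big)-t$$

*bits on the splitting $a$.*

*Proof.* Suppose that two such splittings $a,a'$ produce the same messages, with output $\hat x$. Fix $i<M$ and let $v=(a_i'-a_i)/M$, so that $|v|\le\frac14$.

Exchanging the data of worker $i$ between the two runs leaves all messages unchanged. The two resulting inputs have objectives $F\pm\langle v,\cdot\rangle$. They satisfy Assumption 1, since the minimizer moves by at most $|v|$ and all perturbations have norm at most $\frac12$. So, for all $x,x'\in K_\varepsilon$,

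$$F(\hat x)+\langle v,\hat x\rangle\le F(x')+\langle v,x'\rangle+\varepsilon,\qquad F(\hat x)-\langle v,\hat x\rangle\le F(x)-\langle v,x\rangle+\varepsilon.$$

Adding these inequalities gives $\langle v,x-x'\rangle\le4\varepsilon$. Hence $a_i'-a_i\in4M\,W_\varepsilon(F)$.

By Lemma 1(e), any given execution therefore has probability at most

$$\Big((8M^2)^n\frac{\operatorname{vol}W_\varepsilon(F)}{\operatorname{vol}B}\Big)^{M-1}\le2^{-(M-1)(H(\varepsilon)-O(n\log M))}.$$

The master has no data, so the uploaded bits determine the execution, and they form a prefix-free set of strings. At most $2^b$ executions thus use at most $b$ uploaded bits. A union bound concludes. ∎

The theorem allows protocols designed for the particular objective $F$. By fixing the coins, it also covers randomized protocols that never err.

For fixed $\kappa$, Theorems 1 and 3 match up to a constant factor and the additive terms they display. With second-order smoothness, the constant factor can be reduced to $M/(M-1)$, whatever the value of $\kappa$.

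**Theorem 4** (Sharp leading term)**.** *Let Assumption 1 hold, and let each $\nabla^2f_i$ be Lipschitz with a known constant $L_2$. There is a deterministic protocol that outputs a point of $K_\varepsilon$, in which each worker sends, and the master broadcasts, at most*

$$H(\varepsilon)+C\sqrt{\log(1/\varepsilon)}$$

*bits. The constant $C$ depends only on $n,M,\kappa,L_2$, and not on $g$.*

*Proof.* In this proof, $O(\cdot)$ may depend on $n,M,\kappa,L_2$. Set

$$Q=2^{\sqrt{\log(1/\varepsilon)}},\qquad\Gamma=1+2L_2,\qquad\zeta=\frac{2^{-11}}{\Gamma Q}.$$

*A common model.* Run Theorem 1 with accuracy $\zeta^2/2$. This gives a common point $\bar x$ with $|\bar x-x^\star|\le\zeta$. It costs $O(\log Q)$ bits, because $H(\eta)\le n\log(1+\sqrt{2/\eta})$ for every $\eta$.

Worker $i$ then sends a symmetric matrix $A_i\succeq I$ within $\zeta$ of $\nabla^2f_i(\bar x)$ in operator norm. To obtain it, the worker rounds the entries to multiples of $\zeta/n$ and adds $\frac\zeta2I$. The map $\varphi_i(x)=\nabla f_i(x)-A_ix$ is $\Gamma\zeta$-Lipschitz on $x^\star+\zeta B$.

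The worker also sends $\varphi_i(\bar x)$, rounded on a common grid to precision $\zeta/24$. The master broadcasts the exact average $A$ of the matrices and the exact average $p^{-1}$ of these vectors. All of this costs $O(\log Q)$ bits.

Redefine $\psi=g+\frac12\langle\cdot,A\cdot\rangle$ and $y_i^\star=\varphi_i(x^\star)$, and let $y^\star$ be the average of the $y_i^\star$. Define $G$ from $\psi$ and $y^\star$ as before. Then $|y_i^\star|\le4\kappa$, and $G$ is $1$-strongly convex with minimizer $x^\star$. Since $A\succeq I$, we still have $F-F^\star\le\kappa G$.

*Large steps.* Redefine $\xi_k=\zeta^2Q^{-k}$. Let $N'\ge0$ be the least integer with $\kappa\xi_{N'}\le\varepsilon$, so that $N'=O(\log Q)$. All machines compute

$$u^k=\arg\min\,(\psi+\langle p^{k-1},\cdot\rangle),\qquad V_k=\frac1{24Q}W_{\xi_k}(\psi+\langle p^{k-1},\cdot\rangle).$$

We maintain the invariant $\|p^{k-1}-y^\star\|_{G,\xi_k}\le\frac14$. It holds for $k=0$, because $|p^{-1}-y^\star|\le\zeta/24+\Gamma\zeta^2\le\zeta/12$.

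Assume it at a round $k<N'$. Lemma 1(c) gives $G(u^k)\le\xi_k/3$, so $|u^k-x^\star|\le\sqrt{\xi_k}\le\zeta$. Thus $|\varphi_i(u^k)-y_i^\star|\le\Gamma\zeta\sqrt{\xi_k}$, and Lemma 1(a,c) gives

$$\varphi_i(u^k)-y_i^\star\in144\,\Gamma\zeta Q\,V_k\subset\tfrac18V_k.$$

By Lemma 1(d), the body $S=W_\varepsilon(F)/(384\kappa Q)$ is also contained in $\frac18V_k$.

We apply Lemma 3 with $\delta=\frac12$, $R=4\kappa$ and all radii equal to zero. Worker $i$ encodes $\varphi_i(u^k)$ with the body $V_k/4$. The decoded average lies in $y^\star+\frac38V_k$. The master encodes this average with the body $V_k$, and $p^k$ is the decoded vector. Then $p^k-y^\star\in2V_k$, so

$$\|p^k-y^\star\|_{G,\xi_{k+1}}\le Q\cdot3\cdot\frac2{24Q}=\frac14 .$$

The output $u^{N'}$ therefore satisfies $F(u^{N'})-F^\star\le\kappa\xi_{N'}/3\le\varepsilon$.

Since all $m_k$ equal $1$, Lemmas 3 and 1(e) bound the cost of this phase by

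$$\log\frac{\operatorname{vol}((4\kappa+1)B)}{\operatorname{vol}S}+O(N')=H(\varepsilon)+O(\log Q).\qquad∎$$

## V. Examples

By (4) and convexity, replacing $K_\varepsilon$ by $K_\varepsilon(G)$ in (2) changes $H(\varepsilon)$ by at most $n\log\kappa$. Here $G$ is the function of Section II, namely

$$G(x^\star+d)=\tfrac12|d|^2+\big[g(x^\star+d)-g(x^\star)+\langle\nabla f(x^\star),d\rangle\big].$$

In the first and third examples, the instance is fixed and $\varepsilon\to0$.

**Polyhedral regularizers.** Near $d=0$, the bracket is a nonnegative, positively homogeneous polyhedral function. It vanishes on the critical cone $\mathcal C$ and is at least a constant times $\operatorname{dist}(d,\mathcal C)$. Hence

$$H(\varepsilon)=\tfrac12\dim\mathcal C\cdot\log(1/\varepsilon)+O(1).$$

For one-dimensional total variation with $-\nabla f(x^\star)\in\operatorname{ri}\partial g(x^\star)$, $\dim\mathcal C$ is the number of jumps plus one.

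**The $\ell_1$ norm at any accuracy.** Let $g=\lambda\|\cdot\|_1$, with margins $\mu_j=\lambda-|\partial_jf(x^\star)|\ge0$. Put $q_j(t)=t^2/2+\mu_j|t|$. Then $G(x^\star+d)\ge\sum_jq_j(d_j)$, with equality on one orthant.

Let $t_j>0$ solve $q_j(t_j)=\varepsilon/n$, and set $s_j=t_j+\varepsilon/\sqrt n$. The set $K_\varepsilon(G)-x^\star+\varepsilon B$ contains a box with sides $s_j$. It is contained in $\{\sum_j|d_j|/s_j\le3n\}$, because $|t|/t_j\le1+nq_j(t)/\varepsilon$. Comparing volumes gives

$$H(\varepsilon)=\sum_{j=1}^n\log\Big(1+\frac1{\sqrt\varepsilon+\sqrt n\,\mu_j}\Big)\pm O(n\log2\kappa).$$

A coordinate thus stops contributing once the accuracy resolves its margin.

**A degenerate group.** Let $g=\lambda|\cdot|$ and $|\nabla f(0)|=\lambda>0$, so that $x^\star=0$. In suitable coordinates, $G(d)=\frac12|d|^2+\lambda(|d|-d_1)$. Since $|d_\perp|^2=(|d|-d_1)(|d|+d_1)$, the sublevel set has length of order $\varepsilon^{1/2}$ and transverse widths of order $\varepsilon^{3/4}$. Thus

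$$H(\varepsilon)=\tfrac{n+1}4\log(1/\varepsilon)+O(1).$$

The problem behaves as if it had dimension $(n+1)/2$. For $n\ge2$, this is neither the dimension $0$ of the active stratum nor the dimension $n$ of the enlarged stratum of [6].

Three questions remain open here: the best dependence on $\kappa$ in Theorem 1, the cost of protocols that are allowed to err, and whether the leading term of Theorem 4 can be attained with efficient computation.
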